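# Statistical and Low-Degree Limits of Outlier-Robust PCA for Sub-Gaussian Data with an Eigengap

Claude

*Autonomous unpublished manuscript*

## 1. Main Results

Call a random vector $z$ *$K$-sub-Gaussian* if $\mathbb E e^{\langle v,z\rangle}\le e^{K^2\|v\|^2/2}$ for all $v$. We work in the model of (Yang & Xu, 2015). An authentic sample is $z=Ax+\mathbf n$, where $\mathbf n\sim\mathcal N(0,I_p)$ is independent of $x$, and $x\in\mathbb R^d$ is $\theta$-sub-Gaussian with covariance $I_d$. The law of $x$ is unknown and need not have any symmetry.

The observations $y_1,\dots,y_n$ consist of $t=n-m$ independent authentic samples, indexed by $\mathcal Z$, and $m=\rho n$ outliers, indexed by $\mathcal O$. An adversary who sees the authentic samples chooses the outliers and the order. The target is the projector $\Pi$ onto the top $k$ eigenvectors of $AA^\top$.

**Definition 1.** *The class $\mathcal M(\lambda,\delta)$ contains the laws of $z$, for any $d$, such that*
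$$\|A\|_2^2+1\le\lambda,\qquad \lambda_k(AA^\top)-\lambda_{k+1}(AA^\top)\ge\delta\lambda .$$

Let $L\triangleq\log(e/\rho)$. Throughout, $\theta$ is fixed and exceeds a universal constant, and
$$k\le p/2,\qquad \lambda\ge4,\qquad C_0\rho L\le\delta\le1/16, \tag{1}$$
where $C_0=C_0(\theta)\ge 2$ is sufficiently large. Estimators know $k,\rho,\lambda,\theta$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $\theta$ and on the integer $\ell$ below.

For standard PCA, the outliers contribute $O(\sqrt{k/\delta}\,(\rho L)^{1/4})$ to the subspace distance in Theorem 1 of (Yang & Xu, 2015). We ask how small this term can be made. The answer is simplest when $\delta$ is constant, $\rho$ is fixed, and $n=p^\kappa\to\infty$ with $1<\kappa<2$:

- The minimax error has order $\rho L+\rho\sqrt k$.
- A polynomial-time algorithm attains $O(\sqrt\rho+\rho\sqrt k)$.
- Low-degree polynomials cannot avoid the term $\sqrt\rho$.

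So the rank does not multiply the cost of efficiency, and that cost disappears once $k\ge1/\rho$.

### 1.1. Lower Bounds of Subspace Distance

The first bound holds for every estimator, however large the sample.

**Theorem 1.** *Assume (1) and $\rho n\ge30$. For every estimator $\widehat X$, there are a law in $\mathcal M(\lambda,\delta)$ and an adversary such that, with probability at least $1/3$,*
$$\|\widehat X-\Pi\|_F\ge c\,\frac{\rho(\sqrt k+L)}{\delta}.$$

*Proof.* Given in Section 3.1. □

For an integer $\ell\ge1$, put
$$\Delta_\ell\triangleq\frac{\sqrt{\rho\min\{k\delta,\ \rho^{1-1/\ell}\}}}{\delta}.$$

**Theorem 2.** *Assume (1), and let $D\ge 1$ satisfy*
$$\varepsilon\triangleq72\sqrt{\frac{D\,n^{1/(\ell+1)}}{\rho^3p}}\le1 .$$
*There are distributions $\mathbb P_0$ and $\mathbb P_v$ of $n$ i.i.d. observations, with $v$ ranging over a unit sphere, that have the following properties.*

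1. *Each is within total variation $e^{-\rho n/6}$ of a contaminated sample from a law in $\mathcal M(\lambda,\delta)$. The corresponding projectors satisfy $\|\Pi_v-\Pi_0\|_F\ge c\Delta_\ell$ for all $v$.*
2. *For uniformly random $v$, every polynomial $f$ of degree at most $D$ in the observations satisfies*
$$\mathbb E_v\big(\mathbb E_{\mathbb P_v}f-\mathbb E_{\mathbb P_0}f\big)^2\le\varepsilon\operatorname{Var}_{\mathbb P_0}f .$$
3. *Every estimator whose entries are such polynomials has root mean square Frobenius error at least $c\Delta_\ell/3$ under one of these distributions.*

*Proof.* Given in Section 3.2. □

An estimator with error below $c\Delta_\ell/2$ distinguishes $\mathbb P_0$ from $\mathbb E_v\mathbb P_v$, by comparing its output with $\Pi_0$. Part 2 is the customary low-degree evidence that no polynomial-time test can do this. Theorem 2 itself is unconditional. Extending it to all efficient algorithms assumes that this testing problem is hard, and low-degree predictions can fail on other instances (Jia & Vijayaraghavan, 2026).

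The proof starts from the hidden-direction construction of (Diakonikolas et al., 2017). For $k=1$ and constant $\delta$, the result is close to known barriers for mean estimation and regression (Diakonikolas et al., 2019; 2025b; Adil et al., 2026). To obtain the dependence on $k$ and $\delta$, we let the hidden direction change from sample to sample.

### 1.2. Upper Bounds of Subspace Distance

**Theorem 3.** *Assume (1). Each statement below holds with probability at least $1-4e^{-p}$, for every law in $\mathcal M(\lambda,\delta)$ and every adversary.*

1. *If $\rho n\ge p^\ell\log^{2\ell+1}n$, an algorithm with running time $n^{O(\ell)}$ returns a rank-$k$ projector $P$ with*
$$\|P-\Pi\|_F\lesssim\frac1\delta\left(\sqrt{\rho\min\{(k+L)\delta,\ \rho^{1-1/\ell}\}}+\rho\sqrt k+\sqrt{\frac{pk}{n}}\right).$$
2. *If $\rho n\ge p$, an exponential-time algorithm returns a rank-$k$ projector $P$ with*
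$$\|P-\Pi\|_F\lesssim\frac1\delta\left(\rho(\sqrt k+L)+\sqrt{\frac{pk}{n}}\right).$$

*Proof.* Given in Section 4. □

To compare the bounds, let $p\to\infty$ with $\rho\ge p^{-o(1)}$ and $n=p^\kappa$, where $\ell<\kappa<\ell+1$. The sampling term is then negligible, and Theorem 2 applies with $D=p^{\Omega(1)}$ and $\varepsilon\to0$. The minimax rate is $\rho(\sqrt k+L)/\delta$.

Under the hardness assumption above, the best polynomial-time rate is $\Delta_\ell+\rho\sqrt k/\delta$ whenever $k\ge L$ or $k\delta\gtrsim\rho^{1-1/\ell}$. In the remaining case our bounds differ by a factor $O(\sqrt L)$. For $\ell=1$ there are three phases:

| Rank | Polynomial-time rate | Matching lower bound |
|---|---|---|
| $L\le k\le1/\delta$ | $\sqrt{k\rho/\delta}$ | low-degree |
| $1/\delta\le k\le1/\rho$ | $\sqrt\rho/\delta$ | low-degree |
| $k\ge1/\rho$ | $\rho\sqrt k/\delta$ | all estimators |

The best earlier algorithms that we know for sub-Gaussian data with nearly linear sample size lose a fraction $O(\rho L)$ of the variance (Jambulapati et al., 2020; 2024; Diakonikolas et al., 2023). This gives subspace distance $O(\sqrt{k\rho L/\delta})$. At $k=1/\rho$ and constant $\delta$, that bound does not tend to zero with $\rho$, whereas ours is $O(\sqrt\rho)$.

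With more samples, one can use the spectral-norm covariance bounds of (Diakonikolas et al., 2025a), but conversion to Frobenius norm multiplies their whole error by $\sqrt k$. The dimension-free Frobenius bounds for Gaussians (Diakonikolas et al., 2016) need concentration of quadratic forms, which general sub-Gaussian vectors lack. Lemma 4 provides a substitute for it.

### 1.3. Bounds of Expressed Variance

For a rank-$k$ projector $P$, let $\mathrm{E.V}\triangleq\langle AA^\top,P\rangle/\langle AA^\top,\Pi\rangle$. Corollary 1 of (Yang & Xu, 2015) gives a loss $O(\sqrt{\rho L})$ and assumes no gap. With a gap, much more is possible.

**Corollary 1.** *Assume (1), treat $\delta$ as a constant, and let $p\to\infty$ with $\rho\ge p^{-o(1)}$, $n=p^\kappa$ and $\ell<\kappa<\ell+1$. The minimax order of $1-\mathrm{E.V}$ is $\rho^2(1+L^2/k)$. The loss $O(\rho^2+\rho^{2-1/\ell}/k)$ is attainable in polynomial time. This order is optimal in polynomial time if the testing problem of Theorem 2 is hard.*

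*Proof.* Let $\Sigma\succeq0$ have top-$k$ projector $\Pi$. Then
$$\frac{\lambda_k(\Sigma)-\lambda_{k+1}(\Sigma)}2\|P-\Pi\|_F^2\le\langle\Sigma,\Pi-P\rangle\le\frac{\lambda_1(\Sigma)}2\|P-\Pi\|_F^2. \tag{2}$$
Both inequalities follow because, in an eigenbasis of $\Sigma$,
$$\sum_{i\le k}(1-P_{ii})=\sum_{i>k}P_{ii}=\tfrac12\|P-\Pi\|_F^2 .$$
The first is Lemma 3.1 of (Vu et al., 2013). Since $k\delta\lambda\le\langle AA^\top,\Pi\rangle\le k\lambda$, we get $1-\mathrm{E.V}\asymp\|P-\Pi\|_F^2/k$. Now apply Theorems 1–3. □

## 2. Useful Concentration Results

### 2.1. Results for Gaussian Random Vectors

Let $\mathcal B_j$ be the spectral-norm unit ball of $\mathbb R^{p\times j}$. It has a $1/2$-net of size at most $5^{pj}$. The supremum of any seminorm over $\mathcal B_j$ is at most twice its maximum over this net.

If $f_1,\dots,f_N$ are $K$-Lipschitz functions of a standard Gaussian vector, then Gaussian concentration and a union bound give
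$$\Big\|\max_i|f_i-\mathbb Ef_i|\Big\|_{L^r}\le CK\sqrt{\log N+r},\qquad r\ge1. \tag{3}$$

**Lemma 1.** *((Tropp, 2016)) Independent random positive semidefinite $N\times N$ matrices $T_i$ satisfy*
$$\mathbb E\Big\|\sum_iT_i\Big\|_2\le2\Big\|\sum_i\mathbb ET_i\Big\|_2+C\log(2N)\,\mathbb E\max_i\|T_i\|_2 .$$

We need a computable bound on the contribution of any $m$ samples to an average. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $4\ell+2$ in $u_1,\dots,u_n$. It satisfies $\tilde{\mathbb E}1=1$, is nonnegative on squares, and vanishes on multiples of $u_i^2-u_i$ and of $\sum_iu_i-m$. For a tuple of matrices $V=(V_1,\dots,V_n)$, define
$$[V]_\ell\triangleq\max_{\tilde{\mathbb E}}\Big(\tilde{\mathbb E}\Big\|\frac1n\sum_iu_iV_i\Big\|_F^2\Big)^{1/2},\qquad [V]_\infty\triangleq\max_{|S|=m}\Big\|\frac1n\sum_{i\in S}V_i\Big\|_F .$$
These are permutation-invariant seminorms, and $[V]_\infty\le[V]_\ell$. The square of $[V]_\ell$ is the value of a semidefinite program of size $n^{O(\ell)}$.

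Part (c) of the next lemma is the usual sum-of-squares Hölder argument (Hopkins & Li, 2018; Kothari et al., 2018).

**Lemma 2.** *Let $\ell<\infty$.*

*(a) $[V]_\ell\le\rho\max_i\|V_i\|_F$ and $[V]_\ell\le\frac1n\sum_i\|V_i\|_F$.*

*(b) If $G,H$ have rows $g_i^\top,h_i^\top$, then $[(g_ih_i^\top)]_\ell\le\frac1n\min\{\|G\|_F\|H\|_2,\ \|G\|_2\|H\|_F\}$.*

*(c) If $\Lambda\|M\|_F^{2\ell}-\frac1n\sum_i\langle V_i,M\rangle^{2\ell}$ is a sum of squares in $M$, then $[V]_\ell\le2\rho^{1-1/(2\ell)}\Lambda^{1/(2\ell)}$.*

*Proof.* The matrix $W=\tilde{\mathbb E}uu^\top$ is positive semidefinite. It satisfies $W_{ij}=\tilde{\mathbb E}(u_iu_j)^2\ge0$, $W_{ii}\le1$ and $\sum_{ij}W_{ij}=m^2$. This gives (a).

By the Schur product theorem,
$$\langle HH^\top,W\circ GG^\top\rangle\le\|H\|_2^2\operatorname{tr}(W\circ GG^\top)\le\|H\|_2^2\|G\|_F^2 .$$
Exchanging $G$ and $H$ completes (b).

For (c), put $S=\frac1n\sum_iu_iV_i$, $a_i=\langle V_i,S\rangle$ and $b=\|S\|_F^2/(2\rho)$. The binary form $b^{2\ell}+a^{2\ell}-ab^{2\ell-1}$ is nonnegative, hence a sum of squares. Multiplying it by $u_i^2$ and adding $(1-u_i)^2a_i^{2\ell}$ gives
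$$\tilde{\mathbb E}\,u_ia_ib^{2\ell-1}\le\tilde{\mathbb E}\,(u_ib^{2\ell}+a_i^{2\ell}).$$
Average over $i$ and use $\frac1n\sum_iu_ia_i=2\rho b$. With the hypothesis and Cauchy–Schwarz, this yields
$$\rho\,\tilde{\mathbb E}b^{2\ell}\le\Lambda(2\rho)^\ell\,\tilde{\mathbb E}b^\ell\le\Lambda(2\rho)^\ell(\tilde{\mathbb E}b^{2\ell})^{1/2}.$$
The difference between $b^{2\ell}$ and any of its tangent lines is also a sum of squares. Hence $\tilde{\mathbb E}b\le(\tilde{\mathbb E}b^{2\ell})^{1/(2\ell)}\le2\rho^{1-1/\ell}\Lambda^{1/\ell}$, which is (c). □

Set
$$\epsilon_\ell\triangleq\rho^{1-1/(2\ell)}+\rho\sqrt k+\sqrt{pk/n},\qquad\epsilon_\infty\triangleq\rho(\sqrt k+L).$$

**Lemma 3.** *Let $g_i,h_i$, $i\le n$, be independent $\mathcal N(0,I_p)$ vectors, and suppose $\rho n\ge p^\ell\log^{2\ell+1}n$. Then*
$$\Big\|\sup_{U\in\mathcal B_k}[(g_ih_i^\top U)]_\ell\Big\|_{L^p}\lesssim\epsilon_\ell .$$

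*Proof.* First fix $U$ with orthonormal columns and let $V_i=g_ih_i^\top U$. By Wick's formula, $\mathbb E\langle V_i,M\rangle^{2\ell}$ is a sum of $((2\ell-1)!!)^2$ terms of the form $\prod_s\operatorname{tr}((M^\top M)^{j_s})$, with $\sum_sj_s=\ell$. Each term equals $\langle M^{\otimes\ell},M^{\otimes\ell}J\rangle$ for a permutation matrix $J$, and
$$\|M\|_F^{2\ell}-\langle M^{\otimes\ell},M^{\otimes\ell}J\rangle=\tfrac12\|M^{\otimes\ell}-M^{\otimes\ell}J\|_F^2 .$$
Thus $C\|M\|_F^{2\ell}-\mathbb E\langle V_i,M\rangle^{2\ell}$ is a sum of squares.

Let $T$ and $\widehat T$ be the population and empirical second-moment matrices of $\operatorname{vec}(V_i)^{\otimes\ell}$. Put $\Lambda'=\|(T+I)^{-1/2}\widehat T(T+I)^{-1/2}\|_2$. Since $\widehat T\preceq\Lambda'(T+I)$, Lemma 2(c) applies with $\Lambda=(C+1)\Lambda'$.

Gaussian tails give $\mathbb E\max_i\|V_i\|_F^{2\ell}\lesssim(pk\log^2n)^\ell$. By Lemma 1,
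$$\mathbb E\Lambda'\lesssim1+\frac{(pk)^\ell\log^{2\ell+1}n}{n}\le1+\rho k^\ell .$$
Consequently,
$$\mathbb E[(g_ih_i^\top U)]_\ell\lesssim\rho^{1-1/(2\ell)}+\rho\sqrt k. \tag{4}$$
By convexity, (4) holds for every fixed $U\in\mathcal B_k$.

To make this uniform, write $F_U(G,H)=[(g_ih_i^\top U)]_\ell$ and $\bar F_U(H)=\mathbb E_GF_U(G,H)$, and decompose
$$F_U=\mathbb EF_U+(\bar F_U-\mathbb E\bar F_U)+(F_U-\bar F_U).$$
By Lemma 2(b), $\bar F_U$ is Lipschitz in $H$ with constant $\mathbb E\|G\|_2/n\le2/\sqrt n$. Given $H$, the function $F_U$ is Lipschitz in $G$ with constant $\|H\|_2/n$, whose $L^p$ norm is $O(1/\sqrt n)$.

Apply (3) over the net of $\mathcal B_k$ to the second term, and conditionally on $H$ to the third. Each contributes $O(\sqrt{pk/n})$. Since $F_U$ is a seminorm in $U$, passing from the net to $\mathcal B_k$ costs a factor of two. □

### 2.2. Results for Sub-Gaussian Random Vectors

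We use two classical facts.

- *Talagrand's comparison theorem* (Section 8.6, (Vershynin, 2018)). There is a universal $c_0\in(0,1]$ such that, in every dimension, a $c_0$-sub-Gaussian $z$ and a standard Gaussian $g$ satisfy $2\,\mathbb E\max_{v\in T}\langle v,z\rangle\le\mathbb E\max_{v\in T}\langle v,g\rangle$ for all finite sets $T$.
- *The Brascamp–Lieb inequality* (Brascamp & Lieb, 1976). A density proportional to $e^{-\|x\|^2/2-\psi(x)}$, with $\psi$ convex, has covariance at most $I$.

**Lemma 4.** *Every $c_0$-sub-Gaussian vector $z\in\mathbb R^p$ can be coupled with $g\sim\mathcal N(0,I_p)$ so that*
$$z=\mathbb E[g\mid z],\qquad zz^\top=Q(z)+\mathbb E[gg^\top-I\mid z],\qquad0\preceq Q(z)\preceq I .$$

Thus, after removing a matrix of bounded spectral norm, $zz^\top$ inherits every convex inequality satisfied by $gg^\top-I$. The removed matrix will account for the term $\rho\sqrt k$.

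The first identity is due to (van Handel, 2025), whose proof uses a tensorization argument of J. Liu. The idea of choosing a coupling with strongly log-concave conditional laws comes from (Hua et al., 2026). We claim no novelty for the coupling, and include a proof because we need its consequence for $zz^\top$.

*Proof.* It suffices to arrange $\mathbb E[g\mid z]=z$ and $\operatorname{Cov}(g\mid z)\preceq I$, and then take $Q=I-\operatorname{Cov}(g\mid z)$.

Suppose first that $z$ takes finitely many values $\zeta_j$, with probabilities $\pi_j>0$. For parameters $(a_j,b_j)\in\mathbb R\times\mathbb R^p$, define
$$\psi(x)=\log\sum_j\pi_je^{a_j+\langle b_j,x\rangle},\qquad \mathcal J=\mathbb E\psi(g)-\sum_j\pi_j(a_j+\langle b_j,\zeta_j\rangle).$$
We show that $\mathcal J$ attains its minimum. Since $\mathbb Ez=0$, adding a common pair to all $(a_j,b_j)$ leaves $\mathcal J$ unchanged. We may therefore impose $\sum_j\pi_j(a_j,b_j)=0$. Then $f(x)=\max_j(a_j+\langle b_j,x\rangle)$ is nonnegative, and it vanishes identically only if all parameters vanish.

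The concatenation of $N$ independent copies $z^{(i)}$ of $z$ is $c_0$-sub-Gaussian. Fix $\eta>0$, and let $T$ consist of the sequences $(j_1,\dots,j_N)$ with $\sum_ia_{j_i}\ge-\eta N$. The comparison theorem gives
$$2\,\mathbb E\max_T\sum_i\langle b_{j_i},z^{(i)}\rangle\le\mathbb E\max_T\sum_i\langle b_{j_i},g^{(i)}\rangle\le N(\mathbb Ef(g)+\eta).$$
The actual labels of the $z^{(i)}$ lie in $T$ with probability tending to one, and the summands on the left are bounded. Divide by $N$, let $N\to\infty$, and then let $\eta\to0$. We obtain $2\sum_j\pi_j\langle b_j,\zeta_j\rangle\le\mathbb Ef(g)$, and hence
$$\mathcal J\ge\tfrac12\mathbb Ef(g)+\log\min_j\pi_j .$$
As a function of the normalized parameters, $\mathbb Ef(g)$ is continuous, positively homogeneous, and positive away from zero. So $\mathcal J$ has a minimizer.

At a minimizer, let $w_j(x)=\pi_je^{a_j+\langle b_j,x\rangle-\psi(x)}$. These functions sum to one, and stationarity gives
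$$\mathbb Ew_j(g)=\pi_j,\qquad \mathbb E[g\,w_j(g)]=\pi_j\zeta_j .$$
Given $g$, choose $z=\zeta_j$ with probability $w_j(g)$. Then $z$ has the correct law and $\mathbb E[g\mid z]=z$. The conditional density of $g$ is proportional to $e^{-\|x\|^2/2-\psi(x)+\langle b_j,x\rangle}$, so its covariance is at most $I$.

For general $z$, let $z_N=\mathbb E[z\mid\mathcal F_N]$, with finite $\sigma$-fields increasing to $\sigma(z)$. Each $z_N$ is $c_0$-sub-Gaussian. The couplings $(z_N,g)$ are tight and have bounded fourth moments. For bounded continuous $\phi\ge0$, they satisfy
$$\mathbb E\,\phi(z_N)(g-z_N)=0,\qquad\mathbb E\,\phi(z_N)\big((g-z_N)(g-z_N)^\top-I\big)\preceq0 .$$
Both relations pass to a weak subsequential limit, which is the required coupling. □

**Lemma 5.** *Let $z_1,\dots,z_t$ be i.i.d. and $c_0$-sub-Gaussian with covariance $\Sigma$. Put $z_i=0$ for $t<i\le n$, and $\Gamma_S=\frac1n\sum_{i\in S}z_iz_i^\top$. Suppose $\rho n\ge p$, and also $\rho n\ge p^\ell\log^{2\ell+1}n$ if $\ell<\infty$. With probability at least $1-4e^{-p}$,*

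$$(I)\quad\|\Gamma_{\{1,\dots,n\}}-(1-\rho)\Sigma\|_2\le C_1\sqrt{p/n},$$

$$(II)\quad\sum_{i\le j}\lambda_i(\Gamma_S)\le C_1\rho(j+L)\quad\text{for all }j\le p,\ |S|\le m,$$

$$(III)\quad\sup_{U\in\mathcal B_k}[(z_iz_i^\top U)]_\ell\le C_2\epsilon_\ell,$$

*where $C_1\ge1$ is universal and $C_2\ge1$ depends only on $\ell$.*

*Proof.* Statement (I) is the standard sub-Gaussian covariance bound (Remark 5.40, (Vershynin, 2012)), with failure probability $2e^{-p}$.

Apply Lemma 4 independently to each $z_i$, including the zero vectors. The resulting data matrices satisfy $Z=\mathbb E[G\mid Z]$. The function
$$Z\mapsto\max_{|S|=m}\ \sup_{U\in\mathcal B_j}\|Z_SU\|_F$$
is a seminorm, so its $L^{2p}$ norm is at most that of the same function of $G$. There are at most $e^{mL}$ sets $S$, and $\mathbb E\|G_SU\|_F\le\sqrt{mj}$. By (3) and the net, this $L^{2p}$ norm is
$$O\big(\sqrt{mj+mL+pj}\big)=O\big(\sqrt{m(j+L)}\big).$$
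Markov's inequality and a union bound over $j$ give (II), with failure probability $pe^{-2p}\le e^{-p}$.

For $\ell=\infty$, (II) implies $\lambda_j(\Gamma_S)\le C_1\rho(1+L/j)$. Summing the squares over $j\le k$ gives (III).

For finite $\ell$, take fresh standard Gaussians $g_i'$ and set $g_i^\pm=(g_i\pm g_i')/\sqrt2$. These are independent standard Gaussians, and
$$z_iz_i^\top=Q(z_i)+2\,\mathbb E[g_i^+(g_i^-)^\top\mid Z].$$
By Lemma 2(a), the first term contributes at most $\rho\sqrt k$ to (III). By Jensen's inequality and Lemma 3, the contribution of the second has $L^p$ norm $O(\epsilon_\ell)$. Markov's inequality gives (III) with failure probability $e^{-p}$. □

## 3. Proofs of Section 1.1

Call a centered vector $s\in\mathbb R^p$ *admissible* if it is sub-Gaussian with a universal constant, $I/2\preceq\operatorname{Cov}(s)\preceq3I$, and the $k$-th eigengap of $\operatorname{Cov}(s)$ is at least $4\delta$.

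**Lemma 6.** *If $s$ is admissible, the law of $\frac{\sqrt\lambda}2s+\mathbf n$ belongs to $\mathcal M(\lambda,\delta)$. Suppose also that $\operatorname{Law}(\bar s)\ge(1-\rho/2)\operatorname{Law}(s)$. Then $n$ independent copies of $\frac{\sqrt\lambda}2\bar s+\mathbf n$ are within total variation $e^{-\rho n/6}$ of a contaminated sample from that law.*

*Proof.* Take $d=p$, $A=\frac{\sqrt\lambda}2\operatorname{Cov}(s)^{1/2}$ and $x=\operatorname{Cov}(s)^{-1/2}s$.

For the second claim, write the law of $\bar s$ as a mixture that gives weight $1-\rho/2$ to the law of $s$. By Chernoff's bound, at least $t$ draws come from this component, except with probability $e^{-\rho n/6}$. Declare the first $t$ of them authentic. □

Both constructions have covariances made of $2\times2$ blocks. If $u>u'$, the matrix $\begin{pmatrix}u&b\\b&u'\end{pmatrix}$ has one eigenvalue at least $u$ and one at most $u'$. Its top eigenvector makes an angle $\vartheta$ with the first axis, where $\tan2\vartheta=2b/(u-u')$.

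Below, $\beta=8\delta$, the vector $\sigma$ is uniform on $\{\pm1\}^k$, and
$$s_0=(\sqrt{1+\beta}\,\sigma,\ g),$$
with $g\sim\mathcal N(0,I_{p-k})$ independent of $\sigma$.

### 3.1. Proof of Theorem 1

*Proof.* Let $\pi=\rho/2$, $L_1=L$, $L_2=\dots=L_k=1$ and $B=\operatorname{diag}(\sqrt{L_i})$. Define $s_\pm$ to be $s_0$ with probability $1-\pi$, and $(B\sigma,\pm B\sigma,0)$ with probability $\pi$.

On the second event, a unit marginal is bounded in absolute value by $\sqrt{2L}$ plus the absolute value of a Rademacher sum of variance at most two. Since $\pi e^{L}\le2$, the vectors $s_\pm$ are sub-Gaussian with a universal constant.

The covariance of $s_\pm$ consists of $(1-\pi)I_{p-2k}$ and the blocks
$$(1-\pi)\begin{pmatrix}1+\beta&0\\0&1\end{pmatrix}+\pi L_i\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix},\qquad i\le k .$$
Its gap is at least $(1-\pi)\beta-\pi L\ge4\delta$, so $s_\pm$ are admissible. The top eigenvectors make angles $\pm\vartheta_i$ with the first axes, where $\tan2\vartheta_i=\rho L_i/((1-\pi)\beta)\le1$. Therefore
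$$\|\Pi_+-\Pi_-\|_F^2=2\sum_{i\le k}\sin^22\vartheta_i\gtrsim\frac{\rho^2(k+L^2)}{\delta^2}.$$

Let $\bar s$ be the mixture of $s_0$, $(B\sigma,B\sigma,0)$ and $(B\sigma,-B\sigma,0)$, with weights proportional to $1-\pi$, $\pi$ and $\pi$. Its law dominates $(1-\pi)\operatorname{Law}(s_\pm)$ for both signs.

On data generated from $\bar s$, any output is at distance at least $\frac12\|\Pi_+-\Pi_-\|_F$ from one of the two projectors. For one fixed sign this has probability at least $1/2$. Lemma 6 transfers the event to a contaminated sample, where its probability is at least $1/2-e^{-5}>1/3$. □

### 3.2. Proof of Theorem 2

Set
$$a=\min\{k\delta,\rho^{1-1/\ell}\},\qquad R=\sqrt{a/\rho},\qquad j=\lceil a/\delta\rceil,\qquad q=\lfloor(p-k)/j\rfloor .$$
The assumptions give $1\le R\le\rho^{-1/(2\ell)}$, $j\le\min\{k,1/\rho\}$ and $q\ge\rho p/4$. Let $\varphi$ be the standard normal density.

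**Lemma 7.** *There are distributions $\mu$ and $\bar\mu\ge(1-\rho/2)\mu$ on $\mathbb R$ with the following properties.*

- *The law $\mu$ has density at most $3\varphi$, mean $b\in[c\sqrt{\rho a},\sqrt{\rho a}]$, and second moment $1-a'$ with $0\le a'\le a$.*
- *The law $\bar\mu$ has the same first $2\ell+1$ moments as $\mathcal N(0,1)$. The signed measure $\bar\mu-\mathcal N(0,1)$ is supported in $[-2R,2R]$ and has total absolute mass at most one.*

*Proof.* Let $\pi=c_\ell\rho$ for a small $c_\ell\le1/4$. Let the measure $\omega$ have mass $\pi$ at $-R$ and mass $2^{-2\ell-1}\pi$ at $2R$. Its total mass $\pi'$ is at most $\rho/2$. Its moment of order $2\ell+1$ vanishes, and its lower moments have absolute value at most $2\pi R^{2\ell}\le2c_\ell$.

There is a unique polynomial $w$ of degree at most $2\ell+1$ such that
$$\int_{-1}^1x^iw(x)\,dx=\int x^i\,d\omega,\qquad0\le i\le2\ell+1 .$$
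It depends linearly on these moments. For small enough $c_\ell$, we therefore have $|w|\le1/5<\varphi(1)$ on $[-1,1]$.

Give $\mu$ the density $(\varphi-w\mathbf 1_{[-1,1]})/(1-\pi')$, and put $\bar\mu=(1-\pi')\mu+\omega$. The moments match by construction, and
$$b=\frac{\pi R(1-4^{-\ell})}{1-\pi'},\qquad a'=\frac{\int(x^2-1)\,d\omega}{1-\pi'}\in[0,2\pi R^2].$$
The stated bounds follow. □

*Proof of Theorem 2.* **The construction.** Let $\tau=(\sigma_1,\dots,\sigma_j)/\sqrt j$. Map a vector $\xi\in\mathbb R^q$ to
$$s(\xi)=\Big(\sqrt{1+\beta}\,\sigma,\quad\tau\otimes\xi+\big((I_j-\tau\tau^\top)\otimes I_q\big)g',\quad g''\Big),$$
where $g'\in\mathbb R^{jq}$ and $g''\in\mathbb R^{p-k-jq}$ are standard Gaussians, and $\sigma,g',g'',\xi$ are independent. When $\xi$ is standard Gaussian, $s(\xi)$ has the law of $s_0$.

For a unit vector $v\in\mathbb R^q$, let $\xi_v$ have marginal $\mu$ along $v$ and an independent standard Gaussian component on $v^\perp$. Define $\bar\xi_v$ in the same way from $\bar\mu$. Let $\mathbb P_0$ and $\mathbb P_v$ be the laws of $n$ independent copies of $\frac{\sqrt\lambda}2s_0+\mathbf n$ and $\frac{\sqrt\lambda}2s(\bar\xi_v)+\mathbf n$, respectively.

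**Part 1.** The vector $s(\xi_v)$ is centered because $\mathbb E\tau=0$. Its density with respect to the law of $s_0$ is at most three, so it is sub-Gaussian with a universal constant.

Since $\mathbb E\tau\tau^\top=I_j/j$, its covariance differs from that of $s_0$ only on $j$ orthogonal planes. The $i$-th plane is spanned by the $i$-th sign coordinate and $e_i\otimes v$. On it the covariance is
$$\begin{pmatrix}1+\beta&b\sqrt{(1+\beta)/j}\\b\sqrt{(1+\beta)/j}&1-a'/j\end{pmatrix}.$$
Spreading the hidden direction over $j$ planes has reduced the variance deficit to $a'/j\le\delta$. Also $b/\sqrt j\le\sqrt{\rho\delta}\le\delta$. Thus $s(\xi_v)$ is admissible, and each plane is tilted by an angle $\vartheta\asymp b/(\delta\sqrt j)$. Hence
$$\|\Pi_v-\Pi_0\|_F=\sqrt{2j}\sin\vartheta\asymp b/\delta\asymp\Delta_\ell .$$
Lemma 6 completes part 1.

**Part 2.** Average $f$ over all randomness except the $n$ vectors $\xi$. This preserves its means and does not increase its degree or variance. We may therefore take $f$ to be a polynomial in these vectors. The calculation that follows is the standard one for a hidden direction, as in (Mao & Wein, 2021).

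Let $\chi_i$ be the orthonormal Hermite polynomials, and put $\hat\mu_i=\int\chi_i\,d\bar\mu$. Then $\hat\mu_0=1$, and $\hat\mu_i=0$ for $1\le i\le2\ell+1$. The formula $\chi_i(x)=\mathbb E(x+\sqrt{-1}\,g)^i/\sqrt{i!}$, with $g\sim\mathcal N(0,1)$, gives $|\chi_i(x)|\le(1+|x|)^i$. By Lemma 7, $|\hat\mu_i|\le(3R)^i$.

Let $\gamma_v$ be the vector of expectations, under $n$ copies of $\bar\xi_v$, of the orthonormal multivariate Hermite polynomials of degrees $1,\dots,D$. For one copy, the Hermite component of degree $i$ is $\hat\mu_i\chi_i(\langle v,\cdot\rangle)$. Two such components have Gaussian inner product $\hat\mu_i^2\langle v,v'\rangle^i$. Thus
$$\langle \gamma_v,\gamma_{v'}\rangle=\sum_{r=1}^D\langle v,v'\rangle^r\sum_{i_1+\dots+i_n=r}\ \prod_{h=1}^n\hat\mu_{i_h}^2 .$$
The inner sum has at most $2^rn^{r/(2\ell+2)}$ nonzero terms. Independent uniform $v,v'$ satisfy $\mathbb E\langle v,v'\rangle^{2r}\le(r/q)^r$. Using $R^2\le1/\rho$ and $q\ge\rho p/4$, we get
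$$\|\mathbb E_v\gamma_v\gamma_v^\top\|_F=\big(\mathbb E\langle \gamma_v,\gamma_{v'}\rangle^2\big)^{1/2}\le\sum_{r=1}^D\Big(18R^2n^{\frac1{2\ell+2}}\sqrt{D/q}\Big)^r\le\sum_{r\ge1}(\varepsilon/2)^r\le\varepsilon .$$
Let $\hat f$ list the nonconstant Hermite coefficients of $f$. The difference of means is $\langle\hat f,\gamma_v\rangle$, and the null variance is $\|\hat f\|^2$. Part 2 follows.

**Part 3.** Suppose $\widehat X$ has root mean square error at most $\eta$ under all the distributions. Summing part 2 over its entries gives a vector $v$ with $\|\mathbb E_{\mathbb P_v}\widehat X-\mathbb E_{\mathbb P_0}\widehat X\|_F\le\eta$. Each of these means is within $\eta$ of its target. Hence $c\Delta_\ell\le\|\Pi_v-\Pi_0\|_F\le3\eta$. □

## 4. Proofs of Section 1.2

As in (Yang & Xu, 2015), the algorithm alternates weighted PCA with a change of weights. The new test examines the matrices $y_iy_i^\top U$, where $U$ holds the current principal components. Testing convex constraints selected by the current iterate follows (Diakonikolas et al., 2016). The proof of Theorem 3 has three steps:

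1. Define a family of convex tests that the authentic samples pass.
2. Find weights that pass the test for their own principal components.
3. Bound the subspace distance for any such weights.

Use the given $\ell$ for part 1 of the theorem, and $\ell=\infty$ for part 2.

### 4.1. Step 1

Multiply all observations by $c_0/(\theta\sqrt\lambda)$. The authentic samples are now $c_0$-sub-Gaussian. Let $\Sigma$ be their covariance. The matrix $\Sigma_0=(1-\rho)\Sigma$ has top-$k$ projector $\Pi$ and eigengap $\delta'\ge c_0^2\delta/(2\theta^2)$.

Assume from now on that Lemma 5(I)–(III) hold. These statements do not depend on the order of the observations. Replace every observation with $\|y_i\|^2>n$ by zero. By (II) and (1), no authentic sample is affected.

Let
$$\mathcal A=\Big\{\alpha\in[0,1]^n:\sum_i\alpha_i\ge t\Big\},\qquad B_1=C_2\epsilon_\ell,\qquad B_2=C_1\rho(k+L).$$
For $U\in\mathbb R^{p\times k}$ with orthonormal columns, define
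$$\Phi_U(\alpha)=\max\left\{\frac{[(\alpha_iy_iy_i^\top U)]_\ell}{B_1},\ \ \max_{|S|=m}\frac{\sum_{i\in S}\alpha_i\|U^\top y_i\|^2}{nB_2}\right\}.$$
This function is convex in $\alpha$. By Lemma 2(a) and $B_1,B_2\ge1/n$, it is $n^{3/2}$-Lipschitz. By (II) and (III), the indicator $\alpha^*$ of $\mathcal Z$ satisfies
$$\Phi_U(\alpha^*)\le1\quad\text{for every }U. \tag{5}$$

### 4.2. Step 2

Start with $\alpha=(1,\dots,1)$ and repeat the following operations.

1. Compute the top $k$ eigenvectors $U$ of $\Sigma_\alpha=\frac1n\sum_i\alpha_iy_iy_i^\top$.
2. If $\Phi_U(\alpha)\le2$, return $P=UU^\top$.
3. Otherwise take a subgradient $w$ of $\Phi_U$ at $\alpha$, and replace $\alpha$ by the Euclidean projection of $\alpha-w/\|w\|^2$ onto $\mathcal A$.

**Lemma 8.** *The algorithm stops after at most $n^4$ updates.*

*Proof.* At an update, convexity and (5) give $\langle w,\alpha-\alpha^*\rangle\ge1$. Since $\alpha^*\in\mathcal A$, the quantity $\|\alpha-\alpha^*\|^2$ falls by at least $1/\|w\|^2\ge n^{-3}$. Initially it is at most $n$. □

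For finite $\ell$, a semidefinite program and a sorting step give the value and a subgradient of $\Phi_U$. The margin between the thresholds $1$ and $2$ allows inverse-polynomial numerical error. The running time is therefore $n^{O(\ell)}$. For $\ell=\infty$, enumerate the sets $S$.

### 4.3. Step 3

*Proof of Theorem 3.* At termination, write $\Sigma_\alpha=\Sigma_0+E-N+O$, where
$$E=\frac1n\sum_{i\in\mathcal Z}y_iy_i^\top-\Sigma_0,\qquad N=\frac1n\sum_{i\in\mathcal Z}(1-\alpha_i)y_iy_i^\top,\qquad O=\frac1n\sum_{i\in\mathcal O}\alpha_iy_iy_i^\top .$$
Since $\sum_i(1-\alpha_i)\le m$, the matrix $N$ is a convex combination of matrices $\Gamma_S$ with $S\subseteq\mathcal Z$ and $|S|\le m$. Each such set can be padded to size $m$ with the zero vectors of Lemma 5. That lemma therefore gives
$$\|E\|_2\le C_1\sqrt{p/n},\qquad\|N\|_2\le2C_1\rho L,\qquad\|NU\|_F\le B_1,\qquad\langle N,\Pi\rangle\le B_2 .$$
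The stopping rule, applied to $S=\mathcal O$, gives
$$\|OU\|_F\le2B_1,\qquad\langle O,P\rangle\le2B_2 .$$

If $C_1\sqrt{p/n}>\delta'/4$, both claims follow from $\|P-\Pi\|_F\le\sqrt{2k}$. Otherwise (1) gives $\|E\|_2+\|N\|_2\le\delta'/2$. Because $O\succeq0$, Weyl's inequality shows that
$$\lambda_k(\Sigma_\alpha)\ge\lambda_{k+1}(\Sigma_0)+\delta'/2 .$$
For a column $u$ of $U$ with eigenvalue $\lambda_u$,
$$(\lambda_uI-\Sigma_0)(I-\Pi)u=(I-\Pi)(E-N+O)u .$$
On the range of $I-\Pi$, the operator $\lambda_uI-\Sigma_0$ is at least $\delta'/2$. Summing squares over the columns yields
$$\|P-\Pi\|_F=\sqrt2\,\|(I-\Pi)U\|_F\le\frac{2\sqrt2}{\delta'}\big(\sqrt k\,\|E\|_2+3B_1\big)\lesssim\frac{\epsilon_\ell+\sqrt{pk/n}}{\delta}. \tag{6}$$
For $\ell=\infty$, this proves part 2.

For a second estimate, combine (2) with $\langle\Sigma_\alpha,P-\Pi\rangle\ge0$ and $N,O\succeq0$:
$$\frac{\delta'}2\|P-\Pi\|_F^2\le\langle E-N+O,\,P-\Pi\rangle\le\sqrt{2k}\,\|E\|_2\|P-\Pi\|_F+3B_2 .$$
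Solving this quadratic inequality gives
$$\|P-\Pi\|_F\lesssim\sqrt{\frac{\rho(k+L)}\delta}+\frac1\delta\sqrt{\frac{pk}n}. \tag{7}$$
The same output satisfies (6) and (7). Taking the smaller bound proves part 1. □
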